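# Matching with Few Deep Minima: Approximation Independent of the Search Range

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matching with $L_1$ regularization can be approximated within a factor logarithmic in the number of labels or of sites. We remove both dependences for cost surfaces with few deep minima, in any fixed label dimension. Suppose that each surface has at most $k$ wells and, away from them, grows at most quadratically with condition number $\kappa$, up to a clutter factor $\alpha$. Such a surface can be finite at every pixel and have arbitrarily many local minima. We give a randomized $O(\alpha^2+k+\log\kappa)$-approximation for every neighborhood graph. If the surfaces also have dynamic range at most $H$, the ratio is $O(\alpha^2+\log(2k\kappa H))$. Given the wells, the running time is polynomial in the number of sites, $k$, $\kappa$, and the *logarithm* of the number of labels. The algorithm solves one linear program on a small label basis and then shrinks trust regions. Under the Unique Games Conjecture, for general neighborhood graphs and labels in the plane, the linear dependence on $k$ is optimal, and the dependence on $\kappa$ and $H$ is optimal up to doubly logarithmic factors.

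**Index Terms**—Matching, metric labeling, linear programming, trust regions, approximation algorithms.

## 1 Introduction

Deformable matching assigns a displacement to each site of a template so that appearance is preserved and neighboring sites move alike. It is a metric labeling problem. With one-dimensional labels and $L_1$ regularization, a maximum flow solves it [2]. For labels in the plane, the known guarantees grow with the instance. Tree embeddings give a factor logarithmic in the number of labels [3], [4]. The linear program of Chekuri et al. [5] gives a factor logarithmic in the number of sites [6].

Our starting point is the successive convexification scheme of Jiang, Drew, and Li [1]. They represent a large search range by a few basis labels, solve a linear program, and contract a rectangular trust region around an anchor at each site. They attribute the difficulty of matching to nonconvex costs and large label sets, and their experiments suggest that the second obstacle can be avoided. Their rounding bounds, however, contain an additive term that the optimum does not control. This leaves a basic question: when can nonconvex matching have a guarantee independent of the search range, at a computational cost that barely depends on it?

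The closest positive results concern costs with a single minimum. They include 0-extension and random Lipschitz retraction [6], [11], and label pruning when each cost is the distance to one query point [12]. For dense nonconvex costs, the usual rounding method meets a barrier. It samples each label from that site's fractional solution, and any such scheme embeds the earthmover distance into $L_1$ [7], [8]. On an $R\times R$ grid this requires distortion $\Omega(\log R)$, by work of Gartland and Ostrovskii [10] that sharpens [9].

We avoid this barrier by not preserving the fractional solution. Each site shrinks its trust region until it has made a prescribed number of uncertain choices, and then returns the *mean* of the remaining labels. Limiting the number of uncertain choices keeps neighboring sites together, however large the search range. Taking a mean can be very costly on a nonconvex surface. We prove that it is safe once the number of choices is large enough compared with the number of deep minima.

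Basis labels, anchors, and shrinking trust regions come from [1]. Our algorithm is different from theirs: it uses the stronger relaxation of [5] and solves it only once. Section 2 proves the guarantee, and Section 3 gives lower bounds.

## 2 Matching by Linear Programming and Trust Region Shrinking

Let $S$ be the set of sites and $\mathcal N$ any set of neighboring pairs, with weights $\lambda_{pq}\ge0$. Labels are displacements in $\mathcal L=\{0,\dots,R\}^d$. We minimize $C(f)+J(f)$, where
$$
C(f)=\sum_{s\in S}c_s(f_s),\qquad J(f)=\sum_{\{p,q\}\in\mathcal N}\lambda_{pq}\|f_p-f_q\|. \tag{1}
$$
Here $\|\cdot\|$ is the $L_1$ norm. We write $|\cdot|$ for the maximum norm, which is also used for balls, diameters, and distances to sets. Implicit constants depend only on $d$. We assume that the optimum is finite.

**Definition 1.** Let $\kappa,\alpha\ge1$. A surface $c:\mathcal L\to[0,\infty]$ is *$(k,\kappa,\alpha)$-tame* if there is a nonempty set $Z\subseteq\mathcal L$ of at most $k$ *wells* such that
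$$
c(t')\le\alpha\Big(1+\kappa\,\frac{|t'-t|}{\operatorname{dist}(t,Z)}\Big)^2c(t)\qquad\text{for all }t\notin Z,\ t'\in\mathcal L. \tag{2}
$$
It has *dynamic range at most $H$* if $\max c\le H\min c$. The value $H=\infty$ imposes no condition.

**Example 1.** Let
$$
c(t)=\beta(t)\min_{i\le k}\big(a_i+\|A_i(t-z_i)\|_2^{\,q_i}\big),
$$
where $z_i\in\mathcal L$, $a_i\ge0$, and $0<q_i\le2$. Suppose each $A_i$ is zero or has condition number at most $\kappa/\sqrt d$, and $\beta$ is any function with values in $[1,\alpha]$. The triangle inequality gives (2). This covers linear and quadratic basins of arbitrary widths and depths, elongated valleys, a constant outlier cost, and multiplicative clutter. A list of $k$ candidates, with infinite cost elsewhere, is $(k,1,1)$-tame.

**Theorem 1.** *Fix $d$. Suppose every $c_s$ is $(k,\kappa,\alpha)$-tame and has dynamic range at most $H\le\infty$. Given the wells and an oracle for the costs, a randomized algorithm returns $f$ such that, for every labeling $g$,*
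$$
\mathbb E\,[C(f)+J(f)]\le O(\alpha^2)\,C(g)+O\big(\log(2k\kappa)+\min\{k,\log H\}\big)\,J(g).
$$
*Its running time is polynomial in $|S|$, $k$, $\kappa$, $\log R$, and the bit length of the costs and weights.*

Choose either $(T_0,\Gamma)=(16k,(1+32\kappa)^2)$ or $(T_0,\Gamma)=(0,H)$, whichever gives the smaller value of
$$
T=T_0+T_1+T_2,\qquad T_1=32\lceil16\ln(2k\Gamma)\rceil,\qquad T_2=\lceil4\ln\kappa\rceil. \tag{3}
$$
Then $T=O(\log(2k\kappa)+\min\{k,\log H\})$.

### 2.1 Basis Labels and the Linear Program

We first discard most labels, using a random retraction of the kind in [11].

**Property 1.** *There is a random map $\Phi:\mathcal L\to\mathcal L$ with*
$$
c_s(\Phi(t))\le4\alpha\,c_s(t),\qquad \mathbb E\|\Phi(t)-\Phi(t')\|=O(\|t-t'\|)
$$
*for all $s,t,t'$. Its image lies in an explicit set $\mathcal B$ of $O(|S|k\kappa^d\log(2R))$ labels.*

**Proof.** Let $\rho(t)$ be the distance from $t$ to the union of all wells. Draw $u$ uniformly from $[1/2,1]$, and let $m(t)$ be the largest power of two not exceeding $\max\{1,u\rho(t)/\kappa\}$. For each power of two $m$, translate $m\mathbb Z^d$ by a uniform integer vector modulo $m$. Obtain $\Phi(t)$ by rounding $t$ down to the lattice of mesh $m(t)$ and replacing negative coordinates by zero.

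We have $|\Phi(t)-t|\le m(t)-1\le\rho(t)/\kappa$. Thus wells are fixed, and (2) gives the cost bound.

For the distance bound, it suffices to treat adjacent pixels. If their meshes agree, the expected distance is at most one. Their meshes differ with probability $O(1/(\rho(t)+1))$, and then the distance is $O(\rho(t)+1)$.

Finally, $m(t)=m$ implies $\rho(t)<4\kappa m$. Each well therefore accounts for $O(\kappa^d)$ images at each mesh. □

Let $\mu_s$ range over probability distributions on the labels of $\mathcal B$ that have finite cost at $s$. Let $\pi_{pq}$ range over couplings of $\mu_p$ and $\mu_q$. We solve
$$
\min\Big\{\alpha\sum_s\sum_xc_s(x)\mu_s(x)+T\sum_{\{p,q\}}\lambda_{pq}\sum_{x,y}\pi_{pq}(x,y)\|x-y\|\Big\}. \tag{4}
$$
The labeling $\Phi\circ g$ is feasible. Hence the expected value of (4) is at most $4\alpha^2C(g)+O(T)J(g)$.

### 2.2 Successive Shrinking

Put $r_i=R(3/4)^i$ and $h_i=r_i/4$, and let $M$ be the first index with $r_M<1$. For each stage $i$, draw a uniformly translated cubic lattice of mesh $h_i$ and two families of $3^d$ unit exponential variables. Also draw $U$ uniformly from $[0,1)^d$. These choices are independent, and *all sites share them*.

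Consider a site with distribution $\mu$. Its trust region at stage $i$ is a box $P$ with sides at most $r_i$. Its *anchor* is
$$
a_\mu(P)=\frac1{\mu(P)}\sum_{x\in P}\mu(x)\,x.
$$
The lattice cell containing the anchor, together with all adjacent cells, forms a cube of side $3h_i$. The hyperplanes of its facets split $P$ into at most $3^d$ children. The child inside the cube is the *middle* child, and the others are *outer* children. Almost surely no label lies on a splitting hyperplane.

Index the children by their position relative to the cube. To *draw* a child, take the $Q$ that minimizes $e_Q/\mu(Q)$, where $e_Q$ is the exponential variable for that position. This selects $Q$ with probability $\mu(Q)/\mu(P)$. Draws from two probability vectors with shared exponentials disagree with probability at most the $\ell_1$ distance between the vectors [8], [13].

**Algorithm 1.** *Rounding at one site*

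1. Set $P_0=[0,R]^d$ and $i=0$.
2. While $i<M$ and fewer than $T$ misses have occurred:
   - Split $P_i$ around its anchor.
   - Draw $P_{i+1}$ with the first family of exponentials, and a *probe* child with the second.
   - Record a *miss* if the two differ. Increase $i$.
3. Return $t_\mu=\lfloor a_\mu(P_i)+U\rfloor$.

For the analysis, we continue both draws to stage $M$. The box $P_M$ contains exactly one label, which we call $X$.

**Property 2.** *Fix the lattices.*

1. *Children at stage $i$ have sides at most $r_{i+1}$. Labels in outer children are at distance at least $h_i$ from the anchor.*
2. *Given the history up to $P_i$, the law of $X$ is $\mu$ conditioned on $P_i$.*
3. *Given $X$, misses are independent, with probabilities $1-p_i$, where $p_i=\mu(P_{i+1})/\mu(P_i)$.*
4. *The output lies in the final trust region. Rounding with $U$ preserves the expected $L_1$ distance between two anchors.*

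**Proof.** In each coordinate, the anchor lies in an interval of length at most $4h_i$. The two cuts are $3h_i$ apart, and each is at least $h_i$ from the anchor. This gives item 1. Items 2 and 3 follow from the drawing probabilities. For item 4, rounding stays between the smallest and largest coordinates of the remaining labels, and $\mathbb E|\lfloor a+U_1\rfloor-\lfloor a'+U_1\rfloor|=|a-a'|$ for real $a,a'$. □

### 2.3 The Regularization Term

The next bound holds for distributions with any number of atoms.

**Proposition 1.** *For any $T\ge1$, any distributions $\mu,\nu$ on $\mathcal L$, and any coupling $\pi$ of them,*
$$
\mathbb E\|t_\mu-t_\nu\|\le O(T)\,W,\qquad W=\sum_{x,y}\pi(x,y)\|x-y\|.
$$

**Proof.** It suffices to compare the final anchors. For fixed lattices, the splitting rule generates a tree of boxes of positive $\mu$-mass. For a box $P$ at stage $i$, write $r(P)=r_i$. Let $s_\mu(P)$ be the probability that the algorithm executes stage $i$, given $P_i=P$. Put
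$$
G_\mu(P,x)=\frac1{\mu(P)}\sum_{z\in P}\mu(z)\|z-x\|.
$$

*Step 1: one path.* We show that, for every atom $x$ of $\mu$,
$$
\sum_{P\ni x}s_\mu(P)\,\frac{G_\mu(P,x)}{r(P)}=O(T). \tag{5}
$$
Condition on $X=x$ and write $G_i=G_\mu(P_i,x)$. Then $G_M=0$ and $G_i\le G_{i+1}+dr_i(1-p_i)$. If $N$ is the stopping stage, the left side of (5) is at most
$$
d\,\mathbb E\sum_{i<N}\sum_{i\le j<M}(3/4)^{j-i}(1-p_j)\le d\Big(4\,\mathbb E\sum_{j<N}(1-p_j)+12\Big).
$$
The last expectation is the expected number of recorded misses, which is at most $T$.

*Step 2: shared boxes.* The root is *shared* by the trees of $\mu$ and $\nu$. A shared box *splits alike* if its two anchors lie in the same lattice cell. In that case, its children of positive mass under both distributions are shared. For a shared box, put
$$
s(P)=\min\{s_\mu(P),s_\nu(P)\},\qquad m(P)=\max\{\mu(P),\nu(P)\}.
$$
Note that $s$ does not increase down the tree. For any box, let $D(P)$ be the $\pi$-probability that exactly one of $x,y$ lies in $P$, and let $I(P)=\sum_{x,y\in P}\pi(x,y)\|x-y\|$. Then
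$$
m(P)\,\|a_\mu(P)-a_\nu(P)\|\le I(P)+d\,r(P)D(P). \tag{6}
$$
Indeed, if $\mu(P)\ge\nu(P)$, write
$$
\mu(P)(a_\mu-a_\nu)=\sum_{x,y}\pi(x,y)\big[(x-a_\nu)1_{x\in P}-(y-a_\nu)1_{y\in P}\big].
$$
The other case is symmetric. If $P$ splits alike, the triangle inequality also gives
$$
m(P)\sum_Q\Big|\frac{\mu(Q)}{\mu(P)}-\frac{\nu(Q)}{\nu(P)}\Big|\le2\sum_QD(Q), \tag{7}
$$
where $Q$ ranges over all children of $P$. Define
$$
\mathcal A=\sum_{P\text{ shared}}\frac{s(P)}{r(P)}\sum_{x,y\in P}\pi(x,y)\|x-y\|\big(G_\mu(P,x)+G_\nu(P,y)+\|x-y\|\big),
$$
$$
\mathcal D=\sum_{P\text{ splits alike}}s(P)\,r(P)\sum_QD(Q).
$$
Over boxes containing both $x$ and $y$, the ratios $\|x-y\|/r(P)$ form a geometric sequence bounded by $d$. Together with (5), this gives $\mathcal A=O(T)W$.

We claim that $\mathbb E\mathcal D=O(\mathbb E\mathcal A)$. A pair $(x,y)$ first contributes to $\mathcal D$ at the shared box $P$ whose splitting separates it. From then on it contributes to at most two terms per stage. Its total contribution is therefore $O(s(P)r(P)\pi(x,y))$.

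Condition on the earlier lattices and put $h=r(P)/4$. Separation requires a lattice hyperplane between $x$ and $y$, which has probability at most $\|x-y\|/h$. It also requires one of the two labels to lie in an outer child, and hence $G_\mu(P,x)+G_\nu(P,y)\ge h$. So its probability is at most
$$
\|x-y\|\,\big(G_\mu(P,x)+G_\nu(P,y)\big)/h^2.
$$
The claim follows.

*Step 3: the two runs.* The runs are *together* as long as their anchor cells and all their draws have agreed. They are together and about to split $P$ with probability at most $m(P)s(P)$. Their time together ends in one of three ways.

(i) *Both stop at $P$.* Let $e(P)$ be the smaller of their conditional probabilities of stopping exactly at $P$. This case has probability at most $m(P)e(P)$. The numbers $e(P)$ sum to at most one along any path, and $e(P)$ is at most the value of $s$ at the parent of $P$. By (6), the total contribution is at most $W+O(\mathbb E\mathcal D)$.

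(ii) *Their anchor cells differ at $P$.* Given the past, this has probability at most $4\|a_\mu(P)-a_\nu(P)\|/r(P)$. Let $\Theta$ be the conditional expected distance between the final anchors. Clearly $\Theta\le d\,r(P)$. Each final anchor is a conditional mean of its own $X$, so Jensen's inequality gives
$$
\Theta\le G_\mu(P,x)+\|x-y\|+G_\nu(P,y)\qquad\text{for all }x,y\in P.
$$
Apply (6), using the first bound for the $D$ term and the second for each summand of $I$. The contribution is $O(\mathbb E\mathcal A+\mathbb E\mathcal D)$.

(iii) *The box $P$ splits alike, but a draw differs.* The final anchors are within $L_1$ distance $d\,r(P)$. By (7), the contribution is $O(\mathbb E\mathcal D)$.

Adding the three cases proves the proposition. □

### 2.4 The Matching Cost

Fix the lattices, a distribution $\mu$, and a tame surface $c$ with wells $Z$. Write $\bar c=\sum_xc(x)\mu(x)$. We first bound the cost of an early stop, and then show that stopping early near a well is unlikely.

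**Property 3.** *There is a random variable $V\ge0$ with $\mathbb EV\le16\bar c$ and the following property. If $16k$ misses occur, then $V$ is determined by that time, and every label in the current trust region costs at most $\alpha(1+32\kappa)^2V$.*

**Proof.** Let $Z_i$ be the set of wells within distance $r_i$ of $P_i$. These sets decrease, and $\operatorname{diam}Z_i\le3r_i$. Call stage $i$ *crowded* if $\operatorname{diam}Z_i>r_i/32$. Since $3(3/4)^{16}<1/32$, a well is lost within 16 stages of any crowded stage. Thus there are at most $16(k-1)$ crowded stages.

Let $F_i$ consist of the atoms in $P_i$ at distance at least $r_i/32$ from $Z$. At an uncrowded stage, one of the following holds:

- (a) all atoms in outer children belong to $F_i$;
- (b) $\mu(F_i)\ge\mu(P_i)/8$.

Indeed, if (a) fails, some well $z$ is within $r_i/32$ of an outer atom, and hence at least $7r_i/32$ from the anchor. All atoms of $P_i\setminus F_i$ are within $2r_i/32$ of $z$. Therefore $7/32\le2/32+\mu(F_i)/\mu(P_i)$, which gives (b).

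Let $i^*$ be the first uncrowded stage with a miss. At a miss, one of the two draws is outer, so $F_{i^*}$ is nonempty in either case. Put $V=\min_{F_{i^*}}c$, or $V=0$ if there is no such stage. Inequality (2) gives the stated bound throughout $P_{i^*}$.

Fix $\theta\ge0$ and let $Y=\{x:c(x)>\theta\}$. The ratio $\mu(Y\cap P_i)/\mu(P_i)$ is a martingale. Let $\tau$ be the first stage at which it reaches $1/8$. Doob's inequality gives $\Pr[\tau\le M]\le8\mu(Y)$.

Call a stage $i<\tau$ *risky* if all its outer atoms lie in $Y$. If an outer child becomes the trust region at a risky stage, then $\tau=i+1$. The expected number of these events is thus at most $\Pr[\tau\le M]$. The probe has the same conditional law as the first draw, so the same bound holds for outer probes at risky stages.

Suppose that $V>\theta$ and the martingale never reaches $1/8$. Then $F_{i^*}\subseteq Y$, so (b) fails at $i^*$. That stage is therefore risky, and its probe is outer. Hence $\Pr[V>\theta]\le16\mu(Y)$. Integrate over $\theta$. □

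Say that stage $j$ is *near* $z$ if $\operatorname{dist}(z,P_j)\le r_j$. If a stage is near $z$, so are all earlier stages.

**Property 4.** *For any point $z$ and any history, the conditional probability of $32n$ further misses at stages near $z$ is at most $(15/16)^n$.*

**Proof.** Let $P$ be the current box. Let $\rho$ be the smallest radius such that the closed ball $B(z,\rho)$ holds at least $7/8$ of the mass in $P$. With probability at least $1/8$, the distance $u=|X-z|$ is at least $\rho$. Condition on such an $X$.

Suppose that $r_j\ge32u$ and $P_j\supseteq P\cap B(z,u)$. Every point of $P\cap B(z,u)$ is then within $2u+r_j/8<r_j/4$ of the anchor. So this set, which contains $X$, passes intact to the middle child. By induction, the product of the $p_j$ over the stages with $r_j\ge32u$ is at least $7/8$. These stages contribute at most $\ln(8/7)<1$ expected misses.

There are at most 15 stages with $u/2\le r_j<32u$, and later stages are not near $z$. The expected number of misses near $z$ is thus at most 16, so with probability at least $1/2$ there are fewer than 32.

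This proves the case $n=1$. For general $n$, restart the argument after each group of 32 misses. □

**Proposition 2.** *With $T$ as in (3), $\mathbb E\,c(t_\mu)\le20\alpha\bar c$.*

**Proof.** If fewer than $T$ misses occur, then $t_\mu=X$. Otherwise, let $j$ be the stage of miss number $T_0+T_1$.

If stage $j$ is near no well, then $\operatorname{dist}(X,Z)>r_j$. At least $T_2$ further stages follow, so $|t_\mu-X|\le r_j/\kappa$. By (2), $c(t_\mu)\le4\alpha c(X)$. These two cases together contribute at most $4\alpha\bar c$.

In the remaining case, the $T_1$ misses after the first $T_0$ are all near one well. By Property 4 and a union bound, this has probability at most $1/\Gamma$, given the history through the first $T_0$ misses. If $T_0=16k$, Property 3 bounds the contribution by $\alpha\mathbb EV\le16\alpha\bar c$. If $T_0=0$, then $c(t_\mu)\le H\bar c$ and $\Gamma=H$, so the contribution is at most $\bar c$. □

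**Proof of Theorem 1.** Solve (4) and run Algorithm 1 at every site. By Propositions 1 and 2, the expected energy is at most a constant times the value of (4). Section 2.1 bounds the expectation of that value. The program has size polynomial in $|S|$ and $|\mathcal B|$, and rounding takes $O(\log(2R))$ stages. □

## 3 Lower Bounds

In this section $d=2$. The hardness results of Sections 3.1 and 3.2 assume the Unique Games Conjecture (UGC) [14], a proof of which has been announced in [15].

**Theorem 2.** *Assume the UGC and allow arbitrary neighborhood graphs. There is an absolute $c_0>0$ such that, for sufficiently large fixed parameters, it is NP-hard to approximate (1) within*

1. *$c_0k$ for $(k,1,1)$-tame surfaces;*
2. *$c_0\log\kappa/\log\log\kappa$ for $(1,\kappa,1)$-tame surfaces;*
3. *$c_0\min\{k,\log H/\log\log H\}$ for $(k,1,1)$-tame surfaces of dynamic range at most $H$.*

### 3.1 An Integrality Gap

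It is classical that one cannot continuously choose a point from an unordered pair in the plane, because the two points can exchange places. We force such an exchange at each of $k-1$ scales, adding one atom per scale. Write $W(\mu,\nu)$ for the $L_1$ earthmover distance.

**Proposition 3.** *For each $k\ge2$ there is an instance with $R=k^{O(k)}$ and distinct distributions $\mu_s$ with the following properties. Each $\mu_s$ has at most $k$ atoms, with masses in $2^{1-k}\mathbb Z$. The cost $c_s$ is zero on these atoms and infinite elsewhere. The optimum is at least $\Omega(k)\sum\lambda_{pq}W(\mu_p,\mu_q)>0$.*

**Proof.** Put $K=k-1$ and $b=C_0K^2$, for a large integer constant $C_0$. Let $h_j=b^{2(K-j)}$ and $D_j=bh_j$. After a translation, take as labels the integer points of $[-16D_0,16D_0]^2$. Take all distributions of the stated form as sites.

Let $\Lambda$ be the largest ratio of the optimum to $\sum\lambda_{pq}W(\mu_p,\mu_q)$ over all nonzero weights. By the minimax theorem, there is a joint random selection of atoms $X(\mu)$ with
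$$
\mathbb E\|X(\mu)-X(\nu)\|\le\Lambda W(\mu,\nu)\quad\text{for all sites }\mu,\nu. \tag{8}
$$
We may assume $\Lambda\le K$.

A *chain* $z=(z_0,\dots,z_j)$ represents the distribution with mass $2^{-i-1}$ at $z_i$ for $i<j$ and mass $2^{-j}$ at $z_j$. Exchanging its last two points does not change this distribution. In a *random chain*, $z_{-1}=0$ and the increments $z_i-z_{i-1}$ are independent and uniform on
$$
A_i=\{u\in\mathbb Z^2:D_i\le|u|\le4D_i\}.
$$
A *random move of depth $j$*, written $z\to z'$, shifts the last point of a random chain by $h_j$ in a uniform signed axis direction.

Let $F_i(z)$ indicate that $z_i$ is selected. In every chain used below, each $z_i$ with $i<j$ is at least $D_{i+1}/2$ from all other points. Thus, for two such chains that agree up to $z_i$,
$$
D_{i+1}|F_i(z)-F_i(z')|\le2\|X(z)-X(z')\|. \tag{9}
$$
For $i<j$, define the switching rate under a random move of depth $j$ by
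$$
\sigma_{i,j}=\frac{2^jD_{i+1}}{h_j}\,\mathbb E|F_i(z)-F_i(z')|.
$$
For each fixed move, the corresponding quantity is at most $2\Lambda$. At most two indicators change in a move, so
$$
\sum_{i<K}\sigma_{i,K}\le4\Lambda. \tag{10}
$$

*Switching persists at greater depth.* Simulate a move of depth $j<K$ as follows. Split the last atom into equal atoms at $z_j$ and $z_j+u$, with $u$ uniform on $A_{j+1}$. Shift them alternately by $h_{j+1}$, $b^2$ times each, and then merge them at $z_j'$.

Splitting and merging have earthmover length $O(2^{-j}h_j/b)$. In each of the $2b^2$ small steps, list the moving point last. Its law is then within total variation $O(1/b)$ of a random move of depth $j+1$. Indeed, the increments in $A_j$ and $A_{j+1}$ are translated by $O(D_j/b)$ and $O(D_{j+1}/b)$, respectively, and $A_{j+1}$ is symmetric. The triangle inequality, (8), and (9) give
$$
\sigma_{i,j}\le\sigma_{i,j+1}+O(\Lambda/b). \tag{11}
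$$

*The last pair is selected often.* Let $P_j$ be the probability that the last point of a random chain of depth $j$ is selected, so $P_0=1$. For any fixed chain this probability is at most $\Lambda2^{-j}$, as (8) shows when that point moves by one pixel.

Compare a chain with the shorter one obtained by merging its last two points. For each fixed last increment, (8) gives
$$
\Pr[X\in\{z_{j-1},z_j\}]\ge P_{j-1}-O(\Lambda2^{-j}/b). \tag{12}
$$
Exchanging the last two points changes the law of a random chain by $O(1/b)$. Hence $2P_j\ge P_{j-1}-O(\Lambda2^{-j}/b)$, and $2^jP_j\ge1-O(K\Lambda/b)$. For large $C_0$, the probability in (12) is therefore at least $2^{-j-1}$.

*Exchanging the pair forces a switch.* Take the last increment $u$ uniformly from the integer points of $[2D_j,3D_j]^2$, and put $q_l=\lfloor u_l/h_j\rfloor$. Move each of the last two points $q_1$ steps of length $h_j$ toward the other's original abscissa. Then do the same vertically, with $q_2$ steps each. An adjustment of size $O(h_j)$ completes the exchange.

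After $n$ horizontal steps the difference of the two points is $u-nh_je_1$. After $n$ vertical steps it is $u-2q_1h_je_1-nh_je_2$. These differences lie in $A_j$, and for fixed $n$ each is injective in $u$. The position of the pair changes by only $O(D_j)=O(D_{j-1}/b^2)$. So each of the $O(b)$ steps has a law bounded by a constant times that of a random move, up to mass $O(1/b)$.

Follow the indicator that the point which started at $z_{j-1}$ is selected. The initial and final distributions are equal, so this indicator must change whenever one of the pair is selected initially. In each step, its change is bounded by the change in $F_{j-1}$ plus the change in the indicator of the whole pair. By (8), the latter has probability $O(\Lambda2^{-j}h_j/D_{j-1})$. The final adjustment contributes $O(\Lambda2^{-j}/b)$. Consequently
$$
2^{-j-1}\le O(2^{-j})\,\sigma_{j-1,j}+O(\Lambda2^{-j}/b).
$$

Thus $\sigma_{j-1,j}=\Omega(1)$. For large $C_0$, (11) gives $\sigma_{i,K}=\Omega(1)$ for all $i<K$. Now (10) gives $\Lambda=\Omega(K)$. □

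### 3.2 From the Gap to Hardness

**Proof of Theorem 2.** Proposition 3 supplies a gap instance for item 1. For the other items, delete isolated sites, put $w_s=\sum_q\lambda_{sq}$, and replace the costs by
$$
c_s(t)=w_s\big(2^{1-k}+2R\cdot1_{t\notin\operatorname{supp}\mu_s}\big).
$$
Moving a site into its support never increases this energy, so the optimum does not decrease. Since $W(\mu_p,\mu_q)\ge2^{1-k}$, the fractional value at most triples. These surfaces are $(k,1,1)$-tame and have dynamic range $H=k^{O(k)}$. They are also $(1,R\sqrt H,1)$-tame, with any pixel as the well. Choosing the size parameter accordingly gives the gaps in items 2 and 3.

We now apply the reduction of Manokaran et al. [16]. We give it here to check that it preserves the class of surfaces. Fix a gap instance with fractional solution $(\mu,\pi)$, fractional value $V_0$, and optimum $V_1$.

Take a regular bipartite unique game with alphabet $[Q]$. Create a site $(v,s,x)$ for each right vertex $v$, each $s$, and each $x\in(\operatorname{supp}\mu_s)^Q$. For a labeling $F$ and a game edge $wv$, let $F_{wv,s}(x)$ be the value of $F(v,s,\cdot)$ at $x$ permuted by that edge's constraint. The energy is
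$$
\mathbb E\Big[\sum_sc_s(F_{wv,s}(x))+\sum_{\{p,q\}}\lambda_{pq}\|F_{wv,p}(y)-F_{wv,q}(y')\|+\delta^{-3/4}\sum_s\|F_{wv,s}(x)-F_{wv',s}(x')\|\Big].
$$
Here $v,v'$ are independent neighbors of a uniform left vertex $w$. In the respective terms, $x\sim\mu_s^{\otimes Q}$ and $(y,y')\sim\pi_{pq}^{\otimes Q}$, and $x'$ resamples each coordinate of $x$ with probability $\delta$. Every new cost surface is a positive multiple of an old one, so tameness and dynamic range are preserved. Below, $o(1)$ tends to zero with the errors of the unique game, for fixed $\delta$.

If an assignment $\ell$ nearly satisfies the game, then $F(v,s,x)=x_{\ell(v)}$ has energy $V_0+O(\delta^{1/4})+o(1)$.

Conversely, suppose the game has small value and $F$ has energy at most $V_1$. Let $f_w(s)$ be the most frequent value of $F_{wv,s}(x)$, and put $g(x)=\Pr_v[F_{wv,s}(x)=f_w(s)]$. By influence decoding [17], for all but an $o(1)$ fraction of $w$, these functions have low-degree influences $o(1)$.

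The Majority Is Stablest theorem for finite product spaces [18, Theorem 4.4] bounds the noise stability of such a function by that of a Gaussian half-space of equal mean, up to $o(1)$. For each $\eta>0$, it follows that
$$
\mathbb E[g(x)(1-g(x'))]\ge\Omega_\eta(\sqrt\delta)-o(1)\quad\text{whenever }1/|\mathcal L|\le\mathbb Eg\le1-\eta.
$$
The third term of the energy then forces $\mathbb Eg>1-\eta$ at all sites, except for an $O_\eta(\delta^{1/4})+o(1)$ fraction of $w$. For each remaining $w$, the first two terms are at least the energy of $f_w$ minus $O(\eta)$, and hence at least $V_1-O(\eta)$.

Choose $\eta$, then $\delta$, and then the errors of the game sufficiently small. Every ratio below $V_1/V_0$ is NP-hard to achieve. □

### 3.3 Other Cost Surfaces and Smoothness Terms

Two natural extensions of Theorem 1 fail. The first replaces wells by arbitrary convex pieces.

**Proposition 4.** *Under the UGC, on general neighborhood graphs, every constant ratio is NP-hard even if each cost surface is the minimum of two convex functions with values in $[0,\infty]$.*

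**Proof.** For any pixel, some thin open strip contains it and no other pixel. The complement of the strip is a union of two closed half-planes. Thus a minimum of two convex functions can forbid exactly that pixel.

In the instances for item 1 of Theorem 2, replace each site by one copy for each forbidden pixel. Join the copies by weights large enough to force equal labels, and attach the original edges to one copy. This simulates those instances for every fixed $k$. □

The second extension replaces $L_1$ regularization by a superlinear term, such as the quadratic one considered in [1].

**Proposition 5.** *Fix $p>1$ and $0<\varepsilon<p-1$. With smoothness term $\|\cdot\|^p$, approximation within $|S|^{p-1-\varepsilon}$ is NP-hard, even with three candidates per site and a planar neighborhood graph.*

**Proof.** Reduce from planar 3-SAT [19], for a formula of size $n$. In a grid of side $O(m)$, choose five points $a_1,a_2,a_3,t^+,t^-$ at mutual distance at least $10m$. Give each clause site the list $\{a_1,a_2,a_3\}$ and each variable site the list $\{t^+,t^-\}$. All listed labels have cost zero.

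Join a clause to its $i$th variable by a path of $O(m)$ sites with unit weights. The lists along the path trace three tracks, which start at $a_1,a_2,a_3$ and move by at most one pixel per site. First, the track at $a_i$ stays still. The other two meet, separate, and end at $t^+$ and $t^-$, staying at least $2m$ from $a_i$. Then the remaining track moves to the value that satisfies the literal, staying at least $2m$ from the other value.

A satisfying assignment gives energy $O(nm)$, since labels can change tracks at a meeting point. Conversely, if all neighboring labels are less than $m$ apart, a clause labeled $a_i$ has its $i$th literal satisfied. An unsatisfiable formula therefore has energy at least $m^p$. Take $m$ to be a sufficiently large power of $n$. □

## 4 Conclusion

For tame cost surfaces in fixed dimension, the search range does not affect the approximation ratio of $L_1$ matching, and it enters the running time only through its logarithm. The ratio is governed by the number of deep minima, their conditioning, and the clutter factor. This gives a precise form to the idea of [1] that basis labels and shrinking trust regions can make large label sets tractable.

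The guarantee applies to our algorithm and does not establish convergence of the original scheme in [1]. Theorem 2 uses general neighborhood graphs, so it does not exclude better ratios on Delaunay graphs. We have not closed the doubly logarithmic gaps in $\kappa$ and $H$.
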